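\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Complexity of a Directional Matrix-Vector Multiplication on Tubes for Arbitrary Point Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Directional Matrix-Vector Multiplication on Tubes}
\institute{}
\maketitle

\begin{abstract}
We study the multiplication by the matrix of the Helmholtz kernel on two arbitrary sets of at most $N$ points in $\R^3$. Let $K\geq1$ bound the product of the wave number and the diameter of either set. We derive a directional method whose clusters are nested tubes instead of boxes. In exact arithmetic, and after a setup that is more expensive by at most a logarithmic factor, it reaches the relative accuracy $\eps$ in every matrix entry with $\mathcal{O}((N+\sqrt{NK^3})\log^6(1/\eps))$ operations. For fixed accuracy this is linear if $K=\mathcal{O}(N^{1/3})$, and beyond that range it gains a power of $K^3/N$ over the usual directional and multipole methods in volumes. We also prove lower bounds for nested low-rank schemes of bounded rank on randomly perturbed grids. In this class, $K=\mathcal{O}(N^{1/3})$ is necessary for linear complexity among all $K\leq N$, and our bound is optimal up to a factor $\mathcal{O}(\log N)$ for $K$ between the orders $N^{1/3}$ and $N/\log^2N$.
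\keywords{Helmholtz \and Directional interpolation \and Lower bounds.}
\end{abstract}

\section{Introduction}
Let $P_T=\{x_j\}_{j=1}^{N_T}$ and $P_S=\{y_k\}_{k=1}^{N_S}$ be target and source points in $\R^3$, and let $\kappa>0$ be a wave number. We are interested in the cost of applying the dense matrix
\begin{equation}\label{eq:matrix}
 A[j,k]=f(x_j-y_k),\qquad f(z)=\frac{\exp(i\kappa|z|)}{4\pi|z|},
\end{equation}
to a vector, where $A[j,k]:=0$ if $x_j=y_k$. We measure this cost in terms of
\[
 N:=\max\{N_T,N_S\},\qquad K:=\max\{1,\kappa q_0\},
\]
where $q_0$ bounds the diameter of $P_T$ and the diameter of $P_S$. If the points fill a volume, then $K^3/N$ is proportional to the number of cubic wavelengths per point. It is bounded for discretizations which resolve the wave, and it is large for dilute clouds of scatterers or antennas.

Methods based on the fast Fourier transform need $\mathcal{O}(K^3\log K)$ operations for the oscillatory part of the kernel, see, e.g., \cite{beylkin}. The high frequency fast multipole method (FMM) \cite{rokhlin,cheng} avoids the logarithm and is known to have linear complexity for volume distributions with $N$ proportional to $K^3$ \cite[Table~2.1]{cecka}. It attaches about $w^2$ plane waves to a box of side $w/\kappa$. For evenly spread points and $K^3\geq N$, the level with about one point per box therefore carries about $K^2N^{1/3}$ coefficients.

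Directional methods \cite{brandt,engquist,messner,boermmelenk} split off a plane wave from $f$ and approximate the remaining factor with bounded rank. Of and Watschinger \cite{ow} analyze such a method for points in volumes. They fix the interpolation degree and assume, among other things, that the cluster trees have depth at most $\log_8N+\mathcal{O}(1)$ and only boundedly many leaves with a large nearfield. They bound the number of coupling matrices by $\mathcal{O}(N+K^3\log N)$. Their main theorem gives the complexity $\mathcal{O}(N\log N)$ if $K^3=\mathcal{O}(N)$, and $\mathcal{O}(N)$ if $K^3=\mathcal{O}(N/\log N)$.

We improve this theorem to the bound
\begin{equation}\label{eq:intro}
 \mathcal{O}\big((N+\sqrt{NK^3})\log^6(1/\eps)\big)
\end{equation}
on runtime and storage (Thm.~\ref{thm:main}). It holds for all point sets and all wave numbers, and $\eps$ is a guaranteed relative error of every matrix entry. As in \cite{ow}, the count is in exact arithmetic and does not include the construction of the clusters, which costs at most a logarithmic factor more. For fixed $\eps$ the complexity is $\mathcal{O}(N)$ if $K^3=\mathcal{O}(N)$, and $\mathcal{O}(N\log N)$ if $K^3=\mathcal{O}(N\log^2N)$. The main gain is for $K^3\gg N$, where \eqref{eq:intro} is smaller than the above count for the FMM by the factor $(K^3/N)^{1/6}$. For $K=N^{1/2}$, for example, the estimate of \cite{ow} is $N^{3/2}\log N$, the FMM count is $N^{4/3}$, and \eqref{eq:intro} is $N^{5/4}$. We do not know of an earlier bound of this order for general point sets.

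We also show that little room is left for methods of this kind (Thm.~\ref{thm:lower}). Consider randomly perturbed grids in two unit cubes, $N^{1/3}\leq\kappa\leq N$, and schemes in which every intermediate quantity belongs to a matrix block of bounded numerical rank. With high probability, every such scheme needs at least $cN\log(\kappa^3/N)$ operations, and at least $c\sqrt{N\kappa^3}/\log N$ if $\kappa\leq N/\log^2N$. Lower bounds for the ranks of single blocks were proved in \cite{zhao}. Ours concern the total cost and allow blocks of any shape. They say nothing about algorithms outside this class.

The method rests on the fact that a directional approximation which is valid across a width $w/\kappa$ remains valid along a length $w^2/\kappa$. This parabolic scaling is classical in harmonic analysis \cite{fefferman,sss}. It has been used for Fourier integral operators in \cite{cdy}, and anisotropic grids aligned with the rays appear in the multigrid method of \cite{livshits}. We turn such tubes into a nested cluster structure in which each cluster has boundedly many interactions. Only $\mathcal{O}(\min\{Nw^2,K^3/w^2\})$ tubes of width $w/\kappa$ contain points, and the sum of these numbers over dyadic $w$ is $\mathcal{O}(\sqrt{NK^3})$.

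The method is derived in Sect.~\ref{sec:method}. Its error is estimated in Sect.~\ref{sec:error} and its complexity in Sect.~\ref{sec:complexity}. The lower bounds follow in Sect.~\ref{sec:lower}. The letters $C$ and $c$ denote positive absolute constants which may change from line to line. We have chosen the parameters to keep the proofs short, so these constants are large, and we make no claim about practical performance.

\section{Derivation of the Directional Method on Tubes}\label{sec:method}
We fix $0<\eps\leq1/2$. Multiplying all points by $\kappa$ and setting the wave number to one changes $A$ by a scalar factor only. In Sects.~\ref{sec:method}--\ref{sec:complexity} we therefore assume that $\kappa=1$ and that both point sets have diameter at most $K$. For $z\in\CC^3$ we write $z'=(z_1,z_2)$, and $\langle\cdot,\cdot\rangle$ is the bilinear extension of the Euclidean inner product.

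\subsection{Partitioning of the Matrix}\label{sec:partition}
A \emph{box} at level $\ell\geq0$ is a cube $X=4^\ell(n_X+[0,1)^3)$ with $n_X\in\Z^3$. Its parent $X^+$ is the box at level $\ell+1$ containing it, so levels are counted from fine to coarse. Two boxes at the same level are \emph{separated} if $d:=n_X-n_Y$ satisfies $|d|_\infty\geq200$. They are \emph{admissible} if they are separated but their parents are not, which implies $|d|_\infty\leq799$.

Children of separated boxes are separated. Hence a pair of points lies either in two non-separated boxes at level $0$, in which case it belongs to the \emph{nearfield}, or in exactly one admissible pair of boxes. We divide the admissible pairs into six classes according to the position and the sign of the first component of $d$ of maximal modulus. This splits $A$ into a nearfield matrix and six farfield matrices with disjoint supports.

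Up to a permutation and a reflection of the coordinates all six classes are alike, and we describe the one with $d_3=|d|_\infty$. Let $\cB_\ell$ be the set of its pairs $(X,Y)$ at level $\ell$ for which $X\cap P_T$ and $Y\cap P_S$ are non-empty. We call $\tau(z):=z'/z_3$ the \emph{slope} of $z$. For $(X,Y)\in\cB_\ell$ and $z\in X-Y$ we have
\begin{equation}\label{eq:geometry}
 199\cdot4^\ell\leq z_3\leq800\cdot4^\ell,\qquad|\tau(z)|_\infty\leq2,\qquad|f(z)|\geq c\,4^{-\ell}.
\end{equation}

We may assume that the class is not empty. Let $p$ be the largest level with $\cB_p\neq\emptyset$, and fix a difference $z^0=x_j-y_k$ which belongs to a pair in $\cB_p$. Every difference $z$ of a target and a source satisfies $|z-z^0|\leq2K$. We define the \emph{base level}
\[
 \ell_0:=0\quad\text{if }2^p\leq K,\qquad\ell_0:=p-1\quad\text{if }2^p>K.
\]
The second case occurs only if $P_T$ and $P_S$ are far apart. All differences then satisfy $z_3\geq197\cdot4^p>800\cdot4^{p-2}$. In both cases, $\cB_\ell$ is thus empty unless $\ell_0\leq\ell\leq p$, and only these levels are used below.

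\subsection{Choice of Directions}
If $z=x_j-y_k$ belongs to the class under consideration, then \eqref{eq:geometry} and the identity
\[
 z_3^0\,\big(\tau(z)-\tau(z^0)\big)=(z-z^0)'-\tau(z)(z_3-z_3^0)
\]
show that
\begin{equation}\label{eq:theta}
 |\tau(z)-\tau(z^0)|_\infty\leq\theta:=\min\{4,K4^{-p}\}.
\end{equation}
Let $\Gamma_\ell:=2^{-\ell}(\Z+\frac12)^2$ be the set of midpoints of the dyadic squares of side $2^{-\ell}$. These sets are disjoint, so a point $\sigma\in\Gamma_\ell$ determines its level. We use the slopes
\[
 \Sigma_\ell:=\{\sigma\in\Gamma_\ell:|\sigma-\tau(z^0)|_\infty\leq\theta+2^{-\ell}\},
\]
which satisfy
\begin{equation}\label{eq:slopes}
 |\sigma|_\infty\leq7,\qquad\#\Sigma_\ell\leq(2^{\ell+1}\theta+3)^2\leq121\cdot4^\ell.
\end{equation}
The \emph{direction} belonging to $\sigma$ is the unit vector
\[
 c_\sigma:=(\sigma,1)/\phi(\sigma),\qquad\phi(\tau):=(1+\tau_1^2+\tau_2^2)^{1/2}.
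\]
For $\sigma\in\Gamma_{\ell+1}$ let $\sigma^-\in\Gamma_\ell$ be the midpoint of the square of side $2^{-\ell}$ containing $\sigma$. Since $|\sigma-\sigma^-|_\infty=2^{-\ell-2}$, we have $\sigma^-\in\Sigma_\ell$ whenever $\sigma\in\Sigma_{\ell+1}$.

Our clusters will depend on the direction, so that blocks for neighboring directions overlap. We compensate for this by an analytic partition of unity. With $a:=4\ln(4/\eps)$ we set, for $\sigma\in\Gamma_\ell$,
\begin{align*}
 \chi(u)&:=\sqrt{a/\pi}\int_{-1/2}^{1/2}\exp(-a(u-v)^2)\,dv,\\
 w_\sigma(z)&:=\chi\big(2^\ell(\tau_1(z)-\sigma_1)\big)\,\chi\big(2^\ell(\tau_2(z)-\sigma_2)\big).
\end{align*}
Let $G$ be a random vector in $\R^2$ with density $(a/\pi)\exp(-a|\cdot|^2)$. For real $z$, the weight $w_\sigma(z)$ is the probability that $\tau(z)+2^{-\ell}G$ lies in the square with midpoint $\sigma$. The event $|G|_\infty\geq1/2$ has probability at most $2e^{-a/4}=\eps/2$. Hence
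\begin{equation}\label{eq:unity}
 w_\sigma(z)\geq0,\qquad\sum_{\sigma\in\Gamma_\ell}w_\sigma(z)=1,\qquad
 \sum_{\substack{\sigma\in\Gamma_\ell\\|\sigma-\tau(z)|_\infty>2^{-\ell}}}w_\sigma(z)\leq\frac\eps2.
\end{equation}
Moreover, $\chi$ is entire and $|\chi(u)|\leq\exp(a(\im u)^2)$.

\subsection{Tube Clusters}
For $\sigma\in\Sigma_\ell$ we define the linear map
\[
 B_\sigma u:=2^\ell(u',0)+4^\ell u_3\,(\sigma,1).
\]
The coordinates $\zeta=B_\sigma^{-1}z$ of a vector $z$ with $z_3\neq0$ satisfy
\begin{equation}\label{eq:zeta}
 \zeta_3=4^{-\ell}z_3,\qquad\zeta'/\zeta_3=2^\ell(\tau(z)-\sigma).
\end{equation}
We write $[u]$ for the result of rounding each component of $u\in\R^3$ to a nearest integer, with ties rounded up.

\begin{definition}
A \emph{cluster} at level $\ell$ is a triple $t=(X,\sigma,n)$ of a box $X$ at level $\ell$, a slope $\sigma\in\Sigma_\ell$ and a vector $n\in\Z^3$. Its \emph{chart} is $\Phi_t(u):=B_\sigma(n+u)$, and its \emph{tube} is $\Phi_t([-\frac43,\frac43]^3)$. If $\ell<p$, then $t$ has one \emph{parent}
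\[
 t^+:=\big(X^+,\sigma^+,[B_{\sigma^+}^{-1}B_\sigma n]\big)
\]
for each of the at most four slopes $\sigma^+\in\Sigma_{\ell+1}$ with $(\sigma^+)^-=\sigma$.
\end{definition}

We assign a cluster $t(x,\sigma)$ to each point $x$ and each slope $\sigma\in\Sigma_\ell$. At the base level we set $t(x,\sigma):=(X,\sigma,[B_\sigma^{-1}x])$, where $X$ is the box containing $x$. At higher levels, $t(x,\sigma)$ is the parent of $t(x,\sigma^-)$ with slope $\sigma$. Only the clusters in
\[
 \cT_T^{(\ell)}:=\{t(x,\sigma):x\in P_T,\ \sigma\in\Sigma_\ell\}
\]
and in the analogous sets $\cT_S^{(\ell)}$ are stored. A cluster $t\in\cT_T^{(\ell)}$ with slope $\sigma$ has the index set $\hat t:=\{j:t(x_j,\sigma)=t\}$, and $\hat s$ is defined in the same way for $s\in\cT_S^{(\ell)}$. By construction, $\cT_T^{(\ell+1)}$ consists of the parents of the clusters in $\cT_T^{(\ell)}$. The index set of a cluster in $\cT_T^{(\ell+1)}$ is the disjoint union of those of its children in $\cT_T^{(\ell)}$.

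Although parents are tilted against their children, the tubes are nested. The same is true, with room to spare, for the complex neighborhoods
\[
 \Omega_t(\rho):=\{\Phi_t(u):u\in\CC^3,\ |u|_\infty\leq\rho\}.
\]

\begin{lemma}\label{lem:nested}
If $t^+$ is a parent of $t$, then the tube of $t^+$ contains the tube of $t$, and $\Omega_t(12)\subset\Omega_{t^+}(8)$. In particular, $x$ lies in the tube of $t(x,\sigma)$ for every $\sigma$.
\end{lemma}
\begin{proof}
We have
\[
 B_{\sigma^+}^{-1}B_\sigma u=\big(\tfrac12u'+2^{\ell-1}(\sigma-\sigma^+)u_3,\ \tfrac14u_3\big),\qquad2^{\ell-1}|\sigma-\sigma^+|_\infty=\tfrac18.
\]
Together with the rounding error this gives $|\Phi_{t^+}^{-1}\Phi_t(u)|_\infty\leq\frac12+\frac58|u|_\infty$ for $u\in\CC^3$. The right-hand side equals $\frac43$ for $|u|_\infty=\frac43$ and $8$ for $|u|_\infty=12$. The last claim holds at the base level and follows for the other levels by induction. \qed
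\end{proof}

\begin{definition}
Two clusters $t=(X,\sigma,n_t)\in\cT_T^{(\ell)}$ and $s=(Y,\sigma,n_s)\in\cT_S^{(\ell)}$ with the same slope are \emph{coupled} if $(X,Y)\in\cB_\ell$ and $\Delta:=n_t-n_s$ satisfies $|\Delta'|_\infty\leq2\Delta_3$.
\end{definition}

\begin{lemma}\label{lem:coupled}
Coupled clusters satisfy $196\leq\Delta_3\leq803$. Furthermore, let $(X,Y)\in\cB_\ell$, $x\in X\cap P_T$, $y\in Y\cap P_S$, and let $\sigma\in\Gamma_\ell$ satisfy $|\sigma-\tau(x-y)|_\infty\leq2^{-\ell}$. Then $\sigma\in\Sigma_\ell$, and $t(x,\sigma)$ and $t(y,\sigma)$ are coupled.
\end{lemma}
\begin{proof}
Let $x,y$ be as in the statement and let $\sigma\in\Sigma_\ell$ be arbitrary. By Lemma~\ref{lem:nested}, the vector $\Delta$ of the clusters $t(x,\sigma)$, $t(y,\sigma)$ and $\zeta=B_\sigma^{-1}(x-y)$ satisfy $|\zeta-\Delta|_\infty\leq8/3$. Every coupled pair is of this form, so the first claim follows from \eqref{eq:geometry} and \eqref{eq:zeta}. In the second claim, $\sigma\in\Sigma_\ell$ holds by \eqref{eq:theta}. By \eqref{eq:zeta} we have $|\zeta'|_\infty\leq\zeta_3$, hence $|\Delta'|_\infty\leq\Delta_3+6\leq2\Delta_3$. \qed
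\end{proof}

\subsection{Directional Interpolation and Transfer Operations}
We will see that the bound on the number of clusters decays geometrically on both sides of the level
\[
 \ell_*:=\max\big\{0,\lfloor\tfrac14\log_2(K^3/N)\rfloor\big\}\quad\text{if }2^p\leq K,\qquad\ell_*:=p\quad\text{if }2^p>K.
\]
Therefore we can afford the interpolation degrees
\begin{equation}\label{eq:degree}
 m_\ell:=m+|\ell-\ell_*|,\qquad m:=\lceil c_{\mathrm{deg}}\ln(1/\eps)\rceil,
\end{equation}
which keep the error independent of the number of levels. The constant $c_{\mathrm{deg}}$ is fixed in Thm.~\ref{thm:error}. Variable orders in directional methods are also used in \cite{variable}.

For a cluster $t$ at level $\ell$ with slope $\sigma$, let $\xi_\nu$, $\nu\in\{1,\ldots,m_\ell+1\}^3$, be the tensor Chebyshev nodes in $[-\frac43,\frac43]^3$, and let $L_\nu$ be their Lagrange polynomials. We set $\xi_{t,\nu}:=\Phi_t(\xi_\nu)$ and
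\[
 L_{t,\nu}(x):=L_\nu(\Phi_t^{-1}(x))\exp(i\langle c_\sigma,x-\xi_{t,\nu}\rangle),\qquad
 I_tF:=\sum_\nu F(\xi_{t,\nu})L_{t,\nu}.
\]
The method uses three kinds of matrices:
\begin{itemize}
\item the \emph{interpolation matrices} $L_t[j,\nu]:=L_{t,\nu}(x_j)$, $j\in\hat t$, for clusters $t$ at the base level, and likewise $L_s$ for source clusters,
\item the \emph{transfer matrices} $E_{t,t^+}[\nu,\mu]:=L_{t^+,\mu}(\xi_{t,\nu})$ for each target or source cluster and each of its parents,
\item the \emph{coupling matrices} $A_{t\times s}[\nu,\mu]:=(fw_\sigma)(\xi_{t,\nu}-\xi_{s,\mu})$ for coupled clusters $t,s$ with slope $\sigma$.
\end{itemize}
The matrix $E_{t,t^+}$ represents the operator $I_t$ on the span of the functions $L_{t^+,\mu}$.

\subsection{The Nearfield}\label{sec:near}
A box at level $0$ may contain many points, so the nearfield cannot be evaluated directly. It is a low frequency problem, and we treat it in the standard way by the following result of Callahan and Kosaraju \cite{callahan}. For $n$ distinct points in $\R^3$ one can construct, in time $\mathcal{O}(n\log n)$, a binary tree with these points as leaves and a list of $\mathcal{O}(n)$ unordered pairs $\{U,V\}$ of nodes with two properties. Identify each node with its set of leaves. Then each pair of distinct points has one point in $U$ and the other in $V$ for exactly one listed pair, and the diameters of $U$ and $V$ are at most $\operatorname{dist}(U,V)/16$.

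For each non-separated pair $(X,Y)$ at level $0$ containing targets and sources, respectively, we apply this result to $(X\cap P_T)\cup(Y\cap P_S)$, after merging coinciding points. We choose a point $o_U$ in each node $U$. For both orders of a listed pair and $x\in U$, $y\in V$, we replace $f(x-y)$ by the Taylor polynomial of $f$ of total degree $m$ at $o_U-o_V$. This is a polynomial in $x-o_U$ and $y-o_V$. The moments of the sources in $Y$ are passed up the tree, converted into polynomials for each listed pair, and passed down the tree to the targets in $X$. The changes of the expansion point are exact. Each node and each pair requires $\mathcal{O}(1)$ matrices with $\mathcal{O}(m^6)$ entries.

\subsection{Main Algorithm}
Algorithm~\ref{alg:main} combines these parts. Its three phases are those of \cite[Alg.~4]{ow} and of other multipole methods.

\begin{algorithm}[ht]
\caption{Directional multiplication on tubes, $g=\tilde Av\approx Av$}\label{alg:main}
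\begin{algorithmic}[1]
\State Set $g$ to the approximate nearfield product of Sect.~\ref{sec:near}.
\For{each non-empty class of admissible pairs}
 \State Set $\tilde v_s=L_s^*v|_{\hat s}$ for all $s\in\cT_S^{(\ell_0)}$.
 \For{$\ell=\ell_0+1,\ldots,p$ and $s^+\in\cT_S^{(\ell)}$}
  \State Set $\tilde v_{s^+}=\sum_sE_{s,s^+}^*\tilde v_s$, summing over the children $s$ of $s^+$.
 \EndFor
 \For{$\ell=\ell_0,\ldots,p$ and $t\in\cT_T^{(\ell)}$}
  \State Set $\tilde g_t=\sum_sA_{t\times s}\tilde v_s$, summing over all $s$ coupled with $t$.
 \EndFor
 \For{$\ell=p-1,\ldots,\ell_0$ and $t\in\cT_T^{(\ell)}$}
  \State Add $\sum_{t^+}E_{t,t^+}\tilde g_{t^+}$ to $\tilde g_t$, summing over the parents $t^+$ of $t$.
 \EndFor
 \State Add $L_t\tilde g_t$ to $g|_{\hat t}$ for all $t\in\cT_T^{(\ell_0)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Error Analysis}\label{sec:error}
We estimate a single interpolation in Lemma~\ref{lem:step}, a chain of interpolations in Lemma~\ref{lem:chain} and the kernel in Lemma~\ref{lem:kernel}. The idea of measuring the errors of repeated interpolation on nested complex neighborhoods is taken from \cite{boermmelenk,butterfly}. For a cluster $t$ with slope $\sigma$ we use the norms
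\[
 \|F\|_{t,\rho}:=\max_{x\in\Omega_t(\rho)}|\exp(-i\langle c_\sigma,x\rangle)F(x)|.
\]
Whenever such a norm appears, $F$ is assumed to be holomorphic in a neighborhood of $\Omega_t(\rho)$.

\begin{lemma}\label{lem:step}
There is an absolute constant $C_0\geq1$ such that every cluster $t$ at level $\ell$ and every proper ancestor $\tilde t$ of $t$ satisfy
\begin{align}
 \|F-I_tF\|_{t,8}&\leq\delta_\ell\|F\|_{t,12},\qquad\delta_\ell:=63\,(7/8)^{m_\ell+1},\label{eq:step}\\
 \|F\|_{t,12}&\leq C_0\|F\|_{\tilde t,8}.\label{eq:ancestor}
\end{align}
\end{lemma}
\begin{proof}
After removing the plane wave and applying the chart, $I_t$ is polynomial tensor interpolation. Consider one variable, a function $h$ holomorphic near the disc $|v|\leq12$ and bounded by one on it, and the node polynomial $\omega$. By Hermite's formula, the interpolation error at a point $u$ with $|u|\leq8$ is
\[
 \left|\frac1{2\pi i}\oint_{|v|=12}\frac{\omega(u)}{\omega(v)}\,\frac{h(v)}{v-u}\,dv\right|
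 \leq3\left(\frac{8+4/3}{12-4/3}\right)^{m_\ell+1}=3\left(\frac78\right)^{m_\ell+1}=:\eta.
\]
Interpolating in one variable after the other gives the bound $(1+\eta)^3-1\leq21\eta$, because $\eta\leq3$. This proves \eqref{eq:step}.

By Lemma~\ref{lem:nested} we have $\Omega_t(12)\subset\Omega_{\tilde t}(8)$. The slope $\tilde\sigma$ of $\tilde t$ lies in the square of side $2^{-\ell}$ with midpoint $\sigma$. The radial projection onto the unit sphere does not increase distances outside the unit ball, so $e:=c_{\tilde\sigma}-c_\sigma$ satisfies $|e|\leq2^{-\ell}$. Both directions are unit vectors and $\phi(\sigma)\leq10$, hence
\[
 |\langle e,(\sigma,1)\rangle|=\phi(\sigma)|\langle e,c_\sigma\rangle|=\phi(\sigma)|e|^2/2\leq5\cdot4^{-\ell}.
\]
For $|u|_\infty\leq12$ it follows that $|\im\langle e,\Phi_t(u)\rangle|\leq|\langle e,B_\sigma u\rangle|\leq12\sqrt2+60$. The quotient of the two plane waves is therefore bounded on $\Omega_t(12)$, which is \eqref{eq:ancestor}. \qed
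\end{proof}

By \eqref{eq:degree}, the sum $\delta:=\sum_\ell\delta_\ell$ satisfies
\begin{equation}\label{eq:delta}
 \delta\leq C\,(7/8)^m.
\end{equation}
Let $t\in\cT_T^{(\ell_1)}$ and $j\in\hat t$. There is a unique chain $t_{\ell_0},\ldots,t_{\ell_1}=t$ of clusters whose index sets contain $j$ and in which each cluster is a child of the next one. We define the functional
\[
 J_{t,j}F:=(I_{t_{\ell_0}}I_{t_{\ell_0+1}}\cdots I_{t_{\ell_1}}F)(x_j).
\]

\begin{lemma}\label{lem:chain}
If $2C_0\delta\leq1$, then $|F(x_j)-J_{t,j}F|\leq2C_0\delta\,\|F\|_{t,12}$.
\end{lemma}
\begin{proof}
Set $F_{\ell_1+1}:=F$, $F_\ell:=I_{t_\ell}F_{\ell+1}$, $e_\ell:=\|F_\ell-F_{\ell+1}\|_{t_\ell,8}$ and $e:=\sum_{\ell=\ell_0}^{\ell_1}e_\ell$. The function $F_{\ell+1}$ is the sum of $F$ and of the differences $F_l-F_{l+1}$ with $\ell<l\leq\ell_1$. We apply \eqref{eq:ancestor} to each term separately and obtain from \eqref{eq:step}
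\[
 e_\ell\leq\delta_\ell\|F_{\ell+1}\|_{t_\ell,12}\leq C_0\delta_\ell\,(\|F\|_{t,12}+e).
\]
Summation over $\ell$ gives $e\leq C_0\delta(\|F\|_{t,12}+e)$, and so $e\leq2C_0\delta\|F\|_{t,12}$. The point $x_j$ is real and lies in all sets $\Omega_{t_\ell}(8)$. Hence $|F(x_j)-F_{\ell_0}(x_j)|\leq e$. \qed
\end{proof}

The adjoint matrices on the source side correspond to the directions $-c_\sigma$. Lemmas~\ref{lem:step} and~\ref{lem:chain} hold with the same proofs if all directions are replaced by their negatives, and we denote the resulting functionals by $\bar J_{s,k}$.

\begin{lemma}\label{lem:kernel}
Let $t$ and $s$ be coupled clusters at level $\ell$ with slope $\sigma$. Then $f(x-y)$ and $w_\sigma(x-y)$ extend holomorphically to a neighborhood of $\Omega_t(12)\times\Omega_s(12)$. On this product, $z=x-y$ satisfies
\begin{gather}
 |\tau(z)-\sigma|_\infty\leq\tfrac52\,2^{-\ell},\label{eq:cone}\\
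 |\exp(-i\langle c_\sigma,z\rangle)f(z)|\leq C\,4^{-\ell},\qquad|w_\sigma(z)|\leq16\,\eps^{-2}.\label{eq:kernel}
\end{gather}
\end{lemma}
\begin{proof}
We have $\zeta=B_\sigma^{-1}z=\Delta+u$ with $|u|_\infty\leq24$. By Lemma~\ref{lem:coupled}, $\re\zeta_3\geq172$ and $|\zeta_3|\leq827$. Therefore
\[
 \left|\frac{\zeta'}{\zeta_3}-\frac{\Delta'}{\Delta_3}\right|_\infty
 =\frac{|u'-u_3\Delta'/\Delta_3|_\infty}{|\zeta_3|}\leq\frac{72}{172}<\frac12.
\]
The components of $\zeta'/\zeta_3$ thus have modulus at most $5/2$ and imaginary part at most $1/2$ in modulus. By \eqref{eq:zeta} this yields \eqref{eq:cone} and $|w_\sigma(z)|\leq e^{a/2}=16\eps^{-2}$.

It also shows that $\sigma$ and $\tau=\tau(z)$ lie in the compact convex set $\{\tau\in\CC^2:|\tau|_\infty\leq10,\ |\im\tau|_\infty\leq1/2\}$. There $\re(1+\tau_1^2+\tau_2^2)\geq1/2$. So $\phi$ is holomorphic near this set, and on it $|\phi|\geq2^{-1/2}$ and the second derivatives of $\phi$ are bounded. The holomorphic extension of $|z|$ is $z_3\phi(\tau)$, whose modulus is at least $c\,4^\ell$. Finally,
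\[
 z_3\phi(\tau)-\langle c_\sigma,z\rangle=z_3\big(\phi(\tau)-\phi(\sigma)-\langle\nabla\phi(\sigma),\tau-\sigma\rangle\big).
\]
By Taylor's theorem and \eqref{eq:cone}, the modulus of this phase is at most $C|z_3|4^{-\ell}\leq C$. \qed
\end{proof}

\begin{theorem}\label{thm:error}
If $c_{\mathrm{deg}}$ is a sufficiently large absolute constant, then the matrix $\tilde A$ applied by Alg.~\ref{alg:main} satisfies
\begin{equation}\label{eq:error}
 |\tilde A[j,k]-A[j,k]|\leq\eps\,|A[j,k]|\qquad\text{for all }j,k.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:delta} and $\eps\leq1/2$ we may assume $2C_0\delta\leq1$. Let $z=x_j-y_k$. A coupled pair $(t,s)$ with slope $\sigma$ contributes to $\tilde A[j,k]$ only if $j\in\hat t$ and $k\in\hat s$. Its contribution is then $(J_{t,j}\otimes\bar J_{s,k})G$ with $G(x,y):=(fw_\sigma)(x-y)$. In particular, only the class and the level of the admissible pair containing $(x_j,y_k)$ can contribute, and nearfield entries receive no such contribution.

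Suppose that $(x_j,y_k)$ lies in a pair from $\cB_\ell$, and let $(t,s)$ be a contributing pair. Set $R(x):=G(x,y_k)-\bar J_{s,k}G(x,\cdot)$. We apply Lemma~\ref{lem:chain} in the second variable for each fixed $x\in\Omega_t(12)$ and use \eqref{eq:kernel}. This gives $\|R\|_{t,12}\leq C\delta\eps^{-2}4^{-\ell}$. Lemma~\ref{lem:chain} also shows that $|J_{t,j}R|\leq2\|R\|_{t,12}$. A third application of the lemma yields
\begin{align*}
 |G(x_j,y_k)-(J_{t,j}\otimes\bar J_{s,k})G|
 &\leq|G(x_j,y_k)-J_{t,j}G(\cdot,y_k)|+|J_{t,j}R|\\
 &\leq C\delta\eps^{-2}4^{-\ell}.
\end{align*}
Each slope has at most one contributing pair, and by \eqref{eq:cone} at most $36$ slopes have one. By Lemma~\ref{lem:coupled} and \eqref{eq:unity}, the sum of their weights $w_\sigma(z)$ lies in $[1-\eps/2,1]$. With \eqref{eq:geometry} and \eqref{eq:delta} we conclude that
\[
 |\tilde A[j,k]-f(z)|\leq\big(\eps/2+C(7/8)^m\eps^{-2}\big)|f(z)|.
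\]

Now suppose that $(x_j,y_k)$ belongs to the nearfield. If $z=0$, both entries vanish. Otherwise let $o=o_U-o_V$ be the expansion point used for this pair. Then $|z-o|\leq|o|/8$ and $|o|\leq200\sqrt3$. For $v\in\CC^3$ with $|v-o|\leq|o|/4$ we have $|\langle v,v\rangle-|o|^2|\leq\frac9{16}|o|^2$. So $f$ is holomorphic and bounded by $C/|o|$ on this ball. Cauchy's estimates on the complex line through $o$ and $z$ bound the Taylor remainder by $C2^{-m}/|o|\leq C2^{-m}|f(z)|$.

In both cases the relative error is at most $\eps$ if $c_{\mathrm{deg}}$ is large enough. \qed
\end{proof}

\section{Complexity Analysis}\label{sec:complexity}
We count the clusters in Thm.~\ref{thm:clusters} and the entries of all matrices in Thm.~\ref{thm:entries}. No assumption on the points is needed. We abbreviate
\[
 W:=N+\sqrt{NK^3}.
\]

\begin{remark}\label{rem:model}
We count exact arithmetic operations. In the setup, comparisons, rounding, elementary functions and the error function have unit cost as well. Algorithm~\ref{alg:main} applies each of its matrices once, so its runtime and storage are proportional to the total number of entries, cf.~\cite[Remark~1]{ow}. The entries can be computed at a proportional cost. Indeed, a row of $L_t$ or $E_{t,t^+}$ is, up to phase factors, a tensor product of three vectors of univariate Lagrange values, and the Taylor coefficients for a nearfield pair are obtained by power series arithmetic in $\mathcal{O}(m^6)$ operations.
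\end{remark}

\begin{theorem}\label{thm:clusters}
For all levels $\ell_0\leq\ell\leq p$ there holds
\[
 \#\cT_T^{(\ell)}+\#\cT_S^{(\ell)}\leq C\,W\,4^{-|\ell-\ell_*|}.
\]
Moreover, $\#\Sigma_{\ell_0}\leq121$.
\end{theorem}
\begin{proof}
It suffices to consider the targets. At most $(2+K4^{-\ell})^3$ boxes at level $\ell$ meet $P_T$. Fix such a box $X$ and a slope $\sigma$. The coordinates of the points of $X\cap P_T$ vary by at most $h:=\min\{K,4^\ell\}$. Since
\[
 B_\sigma^{-1}x=\big(2^{-\ell}(x'-\sigma x_3),\,4^{-\ell}x_3\big),
\]
the first two components of $B_\sigma^{-1}x$ vary by at most $8h2^{-\ell}$ and the third by at most one. By Lemma~\ref{lem:nested}, the integer vector $n$ of $t(x,\sigma)$ satisfies $|n-B_\sigma^{-1}x|_\infty\leq4/3$. Together with \eqref{eq:slopes} this gives
\begin{equation}\label{eq:count}
 \#\cT_T^{(\ell)}\leq C\,(1+K4^{-\ell})^3\,(1+2^\ell\theta)^2\,(1+h2^{-\ell})^2.
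\end{equation}
Note that $2^\ell\theta\leq2^\ell K4^{-p}\leq K2^{-\ell}$ and $h2^{-\ell}\leq K2^{-\ell}$.

First let $2^p>K$. Then $\ell\in\{p-1,p\}$ and $K2^{-\ell}\leq2$. The right-hand side of \eqref{eq:count} is bounded, $\#\Sigma_{\ell_0}\leq49$ and $|\ell-\ell_*|\leq1$, which proves both claims.

Now let $2^p\leq K$. Then $\ell_0=0$, and the second claim follows from \eqref{eq:slopes}. If $4^\ell\leq K$, we use $\theta\leq4$ and $h=4^\ell$ to bound \eqref{eq:count} by $C(K4^{-\ell})^3\,4^\ell\,4^\ell=CK^34^{-\ell}$. If $4^\ell>K$, we use $K2^{-\ell}\geq1$ to bound it by $C(K2^{-\ell})^4\leq CK^34^{-\ell}$. On the other hand, each point belongs to one cluster per slope, so $\#\cT_T^{(\ell)}\leq121N4^\ell$. With $\bar\ell:=\frac14\log_2(K^3/N)$ we obtain
\[
 \#\cT_T^{(\ell)}\leq C\min\{N4^\ell,K^34^{-\ell}\}=C\sqrt{NK^3}\;4^{-|\ell-\bar\ell|}.
\]
It remains to observe that $|\ell-\bar\ell|\geq|\ell-\ell_*|-1$ for all $\ell\geq0$. \qed
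\end{proof}

\begin{theorem}\label{thm:entries}
The interpolation, transfer, coupling and nearfield matrices of Alg.~\ref{alg:main} have at most $CWm^6$ entries in total.
\end{theorem}
\begin{proof}
Fix one of the six classes. A cluster has at most four parents. A target cluster is coupled with boundedly many source clusters, because each of them is determined by its box and by $\Delta$, and both range over sets of bounded size by Sect.~\ref{sec:partition} and Lemma~\ref{lem:coupled}. Each of these matrices has at most $(m_\ell+2)^6$ entries for a cluster at level $\ell$. By Thm.~\ref{thm:clusters}, the number of entries of all transfer and coupling matrices is at most
\[
 CW\sum_\ell4^{-|\ell-\ell_*|}\,(m+2+|\ell-\ell_*|)^6\leq CWm^6.
\]
The interpolation matrices have at most $2N\#\Sigma_{\ell_0}$ rows in total. By the choice of $\ell_*$ we have $\ell_*\geq\ell_0$ and $N4^{\ell_*-\ell_0}\leq4W$. The number of their entries is therefore at most
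\[
 CN(m+1+\ell_*-\ell_0)^3\leq CNm^3\,4^{\ell_*-\ell_0}\leq CWm^3.
\]
Finally, each box at level $0$ belongs to boundedly many non-separated pairs. All nearfield trees together thus have $\mathcal{O}(N)$ nodes and listed pairs, which require $\mathcal{O}(Nm^6)$ entries. \qed
\end{proof}

\begin{remark}\label{rem:setup}
The index structures can be built with $\mathcal{O}(W\log W)$ operations. If $|x_1-y_1|\leq4K$, then all distances between targets and sources are at most $6K$, and admissible pairs occur only for $4^\ell\leq K$. Such a level has at most $C\min\{N,K^364^{-\ell}\}\leq CW8^{-\ell}$ non-empty boxes. Otherwise, all these distances lie within a factor two of $|x_1-y_1|$, and only $\mathcal{O}(1)$ levels need to be inspected. Boxes and clusters are generated level by level from their children, duplicates are removed by sorting, and the boundedly many possible partners of each are looked up by binary search. The nearfield trees take $\mathcal{O}(N\log N)$ operations.
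\end{remark}

Theorems~\ref{thm:error} and~\ref{thm:entries} and the two remarks give our main result.

\begin{theorem}\label{thm:main}
Let $P_T,P_S\subset\R^3$ be arbitrary sets of at most $N$ points, each of diameter at most $q_0$. Let $\kappa>0$, $K=\max\{1,\kappa q_0\}$ and $0<\eps\leq1/2$. In the cost model of Remark~\ref{rem:model}, Alg.~\ref{alg:main} applies a matrix which approximates every entry of \eqref{eq:matrix} with relative error at most $\eps$. Its runtime and storage, including the computation of all its matrices, are at most
\[
 C\,\big(N+\sqrt{NK^3}\big)\ln^6(1/\eps)
\]
with an absolute constant $C$. Its index structures are built once with $\mathcal{O}(W\log W)$ operations, where $W=N+\sqrt{NK^3}$.
\end{theorem}

\section{Lower Bounds for Nested Low-Rank Schemes}\label{sec:lower}
We now ask whether other clusters could do better than tubes. We first define a class of schemes which contains Alg.~\ref{alg:main}. Then we bound the size of all low-rank blocks of a test matrix in Thm.~\ref{thm:blocks} and deduce the lower bounds in Thm.~\ref{thm:lower}. The wave number is no longer normalized.

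\subsection{The Class of Schemes and the Point Sets}
A \emph{linear scheme} is a finite directed acyclic graph with complex edge weights, $N_S$ input vertices without incoming edges and $N_T$ output vertices without outgoing edges. Inputs and outputs are distinct. Every vertex which is not an input holds the weighted sum of the values of its predecessors, so the scheme applies some matrix $\tilde A$. Its \emph{size} is the number of edges. For a vertex $\nu$, let $\hat s_\nu$ be the set of inputs from which $\nu$ can be reached, and let $\hat t_\nu$ be the set of outputs which can be reached from $\nu$. Paths of length zero are allowed.

\begin{definition}\label{def:scheme}
Let $r\geq1$ be an integer. A block $\hat t\times\hat s$ has \emph{numerical rank at most $r$} if some matrix $R$ of rank at most $r$ satisfies $\|A|_{\hat t\times\hat s}-R\|_F\leq\frac12\|A|_{\hat t\times\hat s}\|_F$ in the Frobenius norm. A linear scheme is a \emph{rank-$r$ scheme} for $A$ if $\|A-\tilde A\|_F\leq\frac12\|A\|_F$ and every block $\hat t_\nu\times\hat s_\nu$ has numerical rank at most $r$.
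\end{definition}

In the method of \cite{ow}, in (directional) $\mathcal{H}^2$-matrices and in butterfly factorizations, each pair $(j,k)$ is served by a single chain of coefficient vectors. Hence $\tilde A|_{\hat t_\nu\times\hat s_\nu}$ factors through the vector of which $\nu$ is an entry. These methods are therefore rank-$r$ schemes if their coefficient vectors have length at most $r$ and their entrywise relative error is at most $1/2$. We do not claim this for methods that use global Fourier transforms or fast matrix multiplication.

For the rest of this section let $N=M^3$ with a sufficiently large integer $M$, and let
\begin{equation}\label{eq:range}
 N^{1/3}\leq\kappa\leq N,\qquad\lambda:=\kappa^3/N\in[1,N^2].
\end{equation}
We divide each of the cubes $T=[0,1]^3$ and $S=T+(0,0,2)$ into $N$ congruent cubic cells. In each cell we choose one point, independently and uniformly from the concentric cube of half the side length. We call the resulting sets $P_T$ and $P_S$ \emph{perturbed grids}. Their points are at least $1/(2M)$ apart, and
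\begin{equation}\label{eq:density}
 \mathbb{E}\sum_kh(y_k)\leq8N\int_Sh\qquad\text{for all measurable }h\geq0,
\end{equation}
and likewise for $P_T$. On $T\times S$ the function $F(x,y):=4\pi f(x-y)$ satisfies $\frac14\leq|F|\leq1$ and has Lipschitz constant at most $2N$ in each variable.

\begin{lemma}\label{lem:member}
There is an absolute constant $r_0$ such that, for perturbed grids and every $0<\eps\leq1/2$, Alg.~\ref{alg:main} is a rank-$r_0$ scheme.
\end{lemma}
\begin{proof}
We rescale as in Sect.~\ref{sec:method}. Since $\kappa\geq M$ is large, there is no nearfield. The inner vertices are the entries of the vectors $\tilde v_s$ and of the final vectors $\tilde g_t$, and the edges are the matrix entries. The condition on $A-\tilde A$ follows from \eqref{eq:error}. The blocks of inputs and outputs have rank at most one.

Let $\nu$ be an entry of $\tilde g_t$. Then $\hat t_\nu\subset\hat t$. Each $k\in\hat s_\nu$ belongs to a cluster which is coupled with $t$ or with an ancestor of $t$, say at level $l$. By \eqref{eq:ancestor}, \eqref{eq:kernel} and \eqref{eq:geometry},
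\[
 \|f(\cdot-y_k)\|_{t,12}\leq C4^{-l}\leq C|f(x_j-y_k)|\qquad\text{for all }j\in\hat t.
\]
Estimate \eqref{eq:step} holds for any degree. Interpolation on $t$ with a sufficiently large absolute degree thus approximates every entry of the block with relative error at most $1/2$. The entries of $\tilde v_s$ are treated symmetrically. \qed
\end{proof}

\subsection{The Size of Low-Rank Blocks}
Our tool is the Stein--Tomas restriction theorem \cite[Ch.~IX]{stein}. It states that the Fourier transform of an integrable function $\varphi\in L^{4/3}(\R^3)$ satisfies
\begin{equation}\label{eq:tomas}
 \int_{\mathbb{S}^2}|\hat\varphi(e)|^2\,de\leq C\|\varphi\|_{4/3}^2.
\end{equation}
The way in which it yields \eqref{eq:continuous} below is classical, see \cite{fefferman}.

\begin{lemma}\label{lem:fourier}
For all $\varphi\in L^\infty(T)$ and $\alpha\in\CC^N$ there holds
\begin{align}
 \Big\|\int_TF(x,\cdot)\varphi(x)\,dx\Big\|_{L^2(S)}&\leq C\kappa^{-3/4}\|\varphi\|_{4/3},\label{eq:continuous}\\
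 \Big\|\sum_j\alpha_jF(x_j,\cdot)\Big\|_{L^2(S)}^2&\leq C\big(|\alpha|_2^2+\lambda^{-1/3}|\alpha|_1^2\big).\label{eq:discrete}
\end{align}
\end{lemma}
\begin{proof}
Fix a smooth function $\omega$ with support in $(1/2,5)$ which equals one on $[1,4]$, and set $G(z):=4\pi\omega(|z|)f(z)$. For $\varrho=|\xi|$ we have
\[
 \hat G(\xi)=\frac{4\pi}\varrho\int_0^\infty\omega(u)e^{i\kappa u}\sin(\varrho u)\,du,
\]
and integration by parts gives $|\hat G(\xi)|\leq C\varrho^{-1}(1+|\varrho-\kappa|)^{-2}$. For a finite complex measure $\mu$ on $T$, Plancherel's theorem yields
\begin{equation}\label{eq:plancherel}
 \|G*\mu\|_2^2\leq C\int_0^\infty\frac{Q(\varrho)\,d\varrho}{(1+|\varrho-\kappa|)^4},\qquad
 Q(\varrho):=\int_{\mathbb{S}^2}|\hat\mu(\varrho e)|^2\,de.
\end{equation}
Let $\mu$ have the density $\varphi$. We rescale \eqref{eq:tomas} for $\varrho\geq1$ and use $\|\varphi\|_1\leq\|\varphi\|_{4/3}$ for $\varrho\leq1$. This gives $Q(\varrho)\leq C(1+\varrho)^{-3/2}\|\varphi\|_{4/3}^2$. If instead $\mu$ has the masses $\alpha_j$ at the points $x_j$, then
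\[
 Q(\varrho)=4\pi|\alpha|_2^2+4\pi\sum_{j\neq l}\alpha_j\bar\alpha_l\frac{\sin(\varrho|x_j-x_l|)}{\varrho|x_j-x_l|}
 \leq C\Big(|\alpha|_2^2+\frac{M|\alpha|_1^2}{1+\varrho}\Big).
\]
We insert these bounds into \eqref{eq:plancherel} and use $(1+\varrho)^{-1}\leq\kappa^{-1}(1+|\varrho-\kappa|)$ and $M/\kappa=\lambda^{-1/3}$. \qed
\end{proof}

To apply \eqref{eq:continuous} to an arbitrary set of grid points we replace this set by a bounded density. The proof combines Maurey's sampling argument \cite{pisier} with the duality argument from the dense model theorem \cite{gowers,rttv}.

\begin{lemma}\label{lem:model}
There is an absolute constant $C_1\geq1$ such that the following holds with probability at least $1-2/N$. Let $\gamma\in\{1,\frac12,\ldots,\frac1N\}$, let $\hat s$ be any index set with $n:=\#\hat s\geq C_1\gamma^{-3}\ln^2N$, and let $\beta\in\CC^{\hat s}$ satisfy $|\beta|_\infty\leq1/n$. Then there is a function $\psi$ on $S$ with $\|\psi\|_1\leq1$, $\|\psi\|_\infty\leq16N/n$ and
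\[
 \sup_{x\in T}\Big|\sum_{k\in\hat s}\beta_kF(x,y_k)-\int_SF(x,y)\psi(y)\,dy\Big|\leq3\gamma.
\]
The same is true with the roles of sources and targets exchanged.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first statement with probability at least $1-1/N$. Let $\cH\subset C(S)$ be the convex hull of the functions $\omega F(x,\cdot)$ with $|\omega|=1$ and $x\in T$.

We first construct, for each $\gamma$, a deterministic set $\cN\subset\cH$ with $\ln\#\cN\leq C\gamma^{-2}\ln^2N$ which is $\gamma$-dense in $\cH$ in the maximum norm. Choose $N^{-3}$-dense meshes of the unit circle, of $T$ and of $S$, each with at most $N^C$ elements. Every $H\in\cH$ is within $3N^{-2}$ of a convex combination $H_1$ of functions $\omega F(x,\cdot)$ with $\omega$ and $x$ in the meshes. Draw $h$ of these functions independently according to their weights, and let $H_2$ be their mean. By Hoeffding's inequality, $|H_2(y)-H_1(y)|>\gamma/2$ has probability at most $4\exp(-h\gamma^2/16)$ for fixed $y$. For $h=\lceil C\gamma^{-2}\ln N\rceil$, some outcome therefore satisfies $|H_2-H_1|\leq\gamma/2$ on the whole mesh of $S$. The Lipschitz bound gives $\|H-H_2\|_\infty\leq\gamma/2+7N^{-2}\leq\gamma$. We let $\cN$ consist of all means of $h$ such mesh functions.

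Next, fix $H\in\cN$ and $n\in\{1,\ldots,N\}$. Choose $\vartheta\in[0,1]$ and a set $E\subset S$ of volume $|E|=n/(16N)$ such that $|H|\geq\vartheta$ on $E$ and $|H|\leq\vartheta$ on $S\setminus E$. The variables $Z_k:=\max\{|H(y_k)|-\vartheta,0\}$ are independent and lie in $[0,1]$, so $\mathbb{E}\exp(Z_k)\leq\exp(2\mathbb{E}Z_k)$. Let $\Lambda:=\ln\#\cN+3\ln N$. By Markov's inequality and \eqref{eq:density}, the estimate
\[
 \sum_{k=1}^NZ_k\leq16N\int_E(|H|-\vartheta)+\Lambda
\]
fails with probability at most $e^{-\Lambda}$. With probability at least $1-1/N$ it thus holds for all $\gamma$, $H$ and $n$ at once, which we assume from now on.

Let $\hat s$ and $\beta$ be as in the statement, with $C_1$ so large that $\Lambda/n\leq\gamma$. For $H\in\cN$ we get
\[
 \Big|\sum_{k\in\hat s}\beta_kH(y_k)\Big|\leq\vartheta+\frac1n\sum_{k=1}^NZ_k\leq\frac1{|E|}\int_E|H|+\gamma.
\]
The mean over $E$ equals $\int_S\psi H$ for some $\psi$ in the set $\Psi:=\{\psi:\|\psi\|_1\leq1,\ \|\psi\|_\infty\leq16N/n\}$. Passing from $\cN$ to $\cH$ changes the sum and the integral by at most $\gamma$ each. Hence
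\[
 \sup_{H\in\cH}\ \min_{\psi\in\Psi}\ \re\Big(\sum_{k\in\hat s}\beta_kH(y_k)-\int_S\psi H\Big)\leq3\gamma.
\]
Both sets are convex, $\Psi$ is weakly compact in $L^2(S)$, and the expression is affine and continuous in each argument. By the minimax theorem \cite{sion}, a single $\psi\in\Psi$ satisfies the bound for all $H\in\cH$. The choice $H=\omega F(x,\cdot)$ completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:blocks}
Let $P_T,P_S$ be perturbed grids and let \eqref{eq:range} hold. Set $n_r:=\lceil C_2r^{9/2}\ln^2N\rceil$ with a sufficiently large absolute constant $C_2$. With probability at least $1-3/N$, for every $r$, every non-empty block $\hat t\times\hat s$ of numerical rank at most $r$ satisfies
\begin{align}
 \min\{\#\hat t,\lambda^{1/6}\}\cdot\#\hat s&\leq CrN,\label{eq:small}\\
 \#\hat t\cdot(\#\hat s)^2&\leq Cr^6(N/\kappa)^3\qquad\text{if }\#\hat t\geq n_r\text{ and }\#\hat s\geq n_r.\label{eq:large}
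\end{align}
\end{theorem}
\begin{proof}
Let $D:=4\pi A|_{\hat t\times\hat s}$. The squares of its $r$ largest singular values add up to at least $\frac34\|D\|_F^2$, and its entries have modulus at least $1/4$. So its spectral norm satisfies
\begin{equation}\label{eq:spectral}
 \|D\|^2\geq\frac{\#\hat t\cdot\#\hat s}{25\,r}.
\end{equation}

To prove \eqref{eq:small} we condition on the targets. By Hoeffding's inequality, with probability at least $1-1/N$ all $N^2$ sums $\sum_kF(x_j,y_k)\overline{F(x_l,y_k)}$ differ from their expectations by at most $C\sqrt{N\ln N}$. With \eqref{eq:density} and \eqref{eq:discrete} we then obtain, for all $\alpha\in\CC^N$,
\begin{align*}
 \sum_k\Big|\sum_j\alpha_jF(x_j,y_k)\Big|^2
 &\leq CN\big(|\alpha|_2^2+\lambda^{-1/3}|\alpha|_1^2\big)+C\sqrt{N\ln N}\,|\alpha|_1^2\\
 &\leq CN\big(|\alpha|_2^2+\lambda^{-1/6}|\alpha|_1^2\big),
\end{align*}
where we used $1\leq\lambda\leq N^2$. For vectors supported in $\hat t$ this gives $\|D\|^2\leq CN(1+\lambda^{-1/6}\#\hat t)$. Comparison with \eqref{eq:spectral} proves \eqref{eq:small}.

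To prove \eqref{eq:large}, let $u$ be a normalized right singular vector for the largest singular value of $D$. Then $u=D^*\tilde u/\|D\|$ for a unit vector $\tilde u$. The entries of $D$ have modulus at most one, hence
\[
 |u|_\infty\leq\frac{\sqrt{\#\hat t}}{\|D\|},\qquad
 |Du|_1\geq\frac{|Du|_2^2}{|Du|_\infty}\geq\frac{\|D\|^2}{\sqrt{\#\hat s}}.
\]
Set $\beta:=u/(\#\hat s\,|u|_\infty)$, and choose numbers $\alpha_j$ of modulus $1/\#\hat t$ such that $\alpha_j(Du)_j\geq0$. With $\gamma:=1/\lceil1500\,r^{3/2}\rceil$ and \eqref{eq:spectral} we get
\[
 \sum_{j\in\hat t}\sum_{k\in\hat s}\alpha_j\beta_kF(x_j,y_k)\geq\frac{\|D\|^3}{(\#\hat t\cdot\#\hat s)^{3/2}}\geq12\gamma.
\]
If $C_2$ is large enough, then $N\geq n_r\geq C_1\gamma^{-3}\ln^2N$, and in particular $\gamma\geq1/N$. By Lemma~\ref{lem:model} we can replace first $\beta$ by a density $\psi$ and then $\alpha$ by a density $\varphi$. Since $|\alpha|_1\leq1$ and $\|\psi\|_1\leq1$, each step changes the double sum by at most $3\gamma$. We have $\|\varphi\|_{4/3}\leq\|\varphi\|_\infty^{1/4}$ and $\|\psi\|_2\leq\|\psi\|_\infty^{1/2}$, so \eqref{eq:continuous} yields
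\[
 6\gamma\leq\Big|\int_S\int_TF(x,y)\varphi(x)\psi(y)\,dx\,dy\Big|
 \leq C\kappa^{-3/4}\Big(\frac N{\#\hat t}\Big)^{1/4}\Big(\frac N{\#\hat s}\Big)^{1/2}.
\]
The fourth power of this inequality is \eqref{eq:large}. \qed
\end{proof}

\subsection{The Size of Schemes}
It remains to pass from blocks to edges. We count paths in the manner of the lower bounds for rectifier networks, see \cite{jukna}.

\begin{theorem}\label{thm:lower}
Let $P_T,P_S$ be perturbed grids with $N=M^3$ points each, where $M$ is larger than an absolute constant, and let $N^{1/3}\leq\kappa\leq N$. With probability at least $1-3/N$, for every $r$, the size $Z$ of every rank-$r$ scheme for $A$ satisfies
\begin{align}
 Z&\geq c\,r^{-1}N\ln(\kappa^3/N),\label{eq:lower1}\\
 Z&\geq c\,r^{-9}\min\left\{\frac{\sqrt{N\kappa^3}}{\ln N},\frac{N^2}{\ln^4N}\right\}.\label{eq:lower2}
\end{align}
\end{theorem}
\begin{proof}
Assume that the conclusions of Thm.~\ref{thm:blocks} hold. If there is no path from input $k$ to output $j$, then $\tilde A[j,k]=0$. The connected pairs therefore carry at least $3/4$ of $\|A\|_F^2$. As $\frac14\leq|F|\leq1$, there are at least $3N^2/64$ of them. We discard the at most $N^2/64$ pairs whose input reaches fewer than $N/64$ outputs, and we fix one path for each remaining pair. This gives at least $N^2/32$ paths. Along each of them, $\#\hat t_\nu$ decreases monotonically from at least $N/64$ to $1$. An edge from $\nu$ to $\mu$ lies on at most $\#\hat s_\nu\cdot\#\hat t_\mu$ of the paths.

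Let $h_\nu:=\min\{\#\hat t_\nu,\lambda^{1/6}\}$. Since $\lambda^{1/6}\leq N^{1/3}\leq N/64$, the numbers $\ln(h_\nu/h_\mu)$ add up to $\frac16\ln\lambda$ along each path. If such a number is positive, then $h_\mu=\#\hat t_\mu$. By \eqref{eq:small}, the contribution of one edge to all paths is at most
\[
 \#\hat s_\nu\,h_\mu\ln(h_\nu/h_\mu)\leq\#\hat s_\nu\,h_\nu\leq CrN.
\]
Hence $N^2\ln\lambda\leq CrNZ$, which is \eqref{eq:lower1}.

If $n_r>N/64$, then $r^{-9}N^2/\ln^4N\leq C$, and \eqref{eq:lower2} follows from $Z\geq1$. Otherwise each path contains an edge with $\#\hat t_\nu\geq n_r>\#\hat t_\mu$. By \eqref{eq:large}, such an edge satisfies
\[
 \#\hat s_\nu\leq\max\big\{n_r,\ Cr^3(N/\kappa)^{3/2}n_r^{-1/2}\big\}.
\]
Counting the paths through these edges gives
\[
 N^2/32\leq Z\max\big\{n_r^2,\ Cr^3(N/\kappa)^{3/2}n_r^{1/2}\big\}.
\]
Since $n_r^2\leq Cr^9\ln^4N$ and $r^3n_r^{1/2}\leq Cr^9\ln N$, this proves \eqref{eq:lower2}. \qed
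\end{proof}

We combine this with Lemma~\ref{lem:member} and Thm.~\ref{thm:entries} for $\eps=1/2$ and $K=\sqrt3\kappa$.

\begin{corollary}
Fix $r\geq r_0$, and let $Z_{\min}$ be the least size of a rank-$r$ scheme in the setting of Thm.~\ref{thm:lower}. There is a constant $c_r>0$ depending only on $r$ such that, with probability at least $1-3/N$,
\[
 c_rN\ln(\kappa^3/N)\leq Z_{\min}\leq C\sqrt{N\kappa^3},
\]
and in addition $Z_{\min}\geq c_r\sqrt{N\kappa^3}/\ln N$ if $\kappa\leq N/\ln^2N$. In particular, in this setting $Z_{\min}=\mathcal{O}(N)$ holds if and only if $\kappa=\mathcal{O}(N^{1/3})$.
\end{corollary}

We do not know whether the remaining factor $\ln N$ between the two bounds can be removed.

\end{document}
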